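# The Integer Approximation Error in Optimal Control with Incommensurate Delays

Claude

*Autonomous unpublished manuscript*

**Summary.** Outer convexification yields the exact lower bound of a mixed-integer optimal control problem, and rounding on a grid of size $\Delta t$ loses only $O(\Delta t)$. We study what becomes of these facts when a finite-valued control enters a Lipschitz differential equation, on a finite horizon, together with delayed copies of itself. The answer depends on the dimension $r$ of the rational span of the delays.

For $r\le2$, and hence for any two delays, we give an exact convexification with finitely many control functions and linear equations, together with a rounding algorithm. For $r=2$ the worst-case approximation order in $\Delta t$ is exactly $1/\mu$, where $\mu$ is the irrationality exponent of the ratio of two independent delays.

For $r\ge3$ no convexification of this kind is exact, and it is undecidable whether the infimum is zero. We obtain the exact order for linear systems with a nonlinear input term, and two-sided bounds in general. All lower bounds and negative results assume a horizon of at least five times the longest delay.

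## 1 Introduction

We consider the problem

$$\min_{x,v}\ \Phi(x(t_f))\tag{1a}$$

subject to

$$\dot x(t)=f\big(t,x(t),v(t-\tau_0),\dots,v(t-\tau_k)\big),\quad t\in[0,t_f],\qquad x(0)=x_0,\tag{1b}$$

$$v(t)\in\Omega .\tag{1c}$$

The set $\Omega$ is finite, $\tau_0=0$, and $\tau_1,\dots,\tau_k$ are distinct positive delays with maximum $\bar\tau$. An *integer control* is a measurable function $v:\mathbb R\to\Omega$. Only its values on $I=[-\bar\tau,t_f]$ matter. All of them are free, and switches are counted on $I$.

We assume that $f$ is locally Lipschitz in $(t,x)$ with at most linear growth in $x\in\mathbb R^{n_x}$, and that $\Phi$ is locally Lipschitz. A fixed Lipschitz continuous control $u(\cdot)$ may be included through the dependence on $t$. We call the system *linear* if $f(t,x,\xi)=J(t)x+g(t,\xi)$, with arbitrary dependence of $g$ on the tuple $\xi$ of control values.

Such models arise when the setting of one valve reaches a reactor through several pipes of different length. Without delays, Sager, Bock and Diehl [12] proved that outer convexification is exact and that Sum Up Rounding has an error of order $\Delta t$ on every grid. With delays, a rounding must also reproduce correlations between distant times. Incommensurate delays can link each instant to infinitely many others.

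Put $\Xi=\Omega^{k+1}$. We call $\xi_v(t)=(v(t-\tau_j))_{j=0}^k\in\Xi$ the *pattern* of $v$, and write $\omega_v(t)\in\{0,1\}^\Xi$ for its indicator vector. Convexification replaces (1b) by

$$\dot x(t)=\sum_{\xi\in\Xi}f(t,x(t),\xi)\,\alpha_\xi(t),\qquad x(0)=x_0,\tag{2}$$

with probability vectors $\alpha(t)$. The difficulty is to say which $\alpha$ are admissible.

A *window* is a finite set $S\subset\mathbb R$ containing all $-\tau_j$. Let $\beta$ be a measurable function from $[0,t_f]$ to the probability vectors on $\Omega^S$, and read $\beta(t)$ as the law of a random function on $t+S$. We call $\beta$ an *$S$-relaxed control* if

$$\beta(t)\text{ and }\beta(t+\gamma)\text{ have the same marginal on }(t+S)\cap(t+\gamma+S)\tag{3}$$

for all $\gamma\in S-S$ and almost all $t$ with $t,t+\gamma\in[0,t_f]$. The associated $\alpha(t)$ is the marginal of $\beta(t)$ at the points $t-\tau_j$. Condition (3) consists of finitely many linear equations between shifted control functions. Every integer control satisfies it.

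We use the following sets of terminal states:

- $\mathcal R$ is the closure of the set reached by integer controls.
- $\mathcal R_S$ is the set reached by $S$-relaxed controls.
- $\mathcal R_G$ is the set reached by integer controls that are constant on the cells of a grid $G$ on $I$.

A window is *exact* if $\mathcal R_S=\mathcal R$ for every system. The *integer approximation error* $e(\Delta t)$ is the supremum of the Hausdorff distances $d_H(\mathcal R,\mathcal R_G)$ over all grids with cells of length at most $\Delta t$. Its *order* is the supremum of all $p$ with $e(\Delta t)=O(\Delta t^p)$.

**Results.** Let $r$ be the dimension of the rational span of the delays. Number them so that the entries of $\tau=(\tau_1,\dots,\tau_r)$ are rationally independent. Write $|m|$ for the $\ell^1$ norm of $m\in\mathbb Z^r$. For $r\ge2$ define

$$\mu=1+\sup\{w>0:\ |m\cdot\tau|<|m|^{-w}\text{ for infinitely many }m\in\mathbb Z^r\}.$$

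Always $\mu\ge r$, with equality for almost all $\tau$ and for all algebraic $\tau$ [14]. For $r=2$, $\mu$ is the irrationality exponent of $\tau_2/\tau_1$. For $t_f\ge5\bar\tau$ we prove the following, where the worst case is taken over $\Omega$ and $f$.

| $r$ | exact window exists | worst-case order |
|---|---|---|
| $1$ | yes | $1/2$ |
| $2$ | yes | $1/\mu$ |
| $\ge3$ | no, already for binary $v$ | $1/\mu$ for linear systems, in $[1/(\mu+1),\,1/\mu]$ in general |

Thus two delays give order $1/2$ for almost every ratio, and no positive order for a Liouville ratio. For $r=2$ and $N$ freely placed switches, the exact order in $1/N$ is $1/(\mu-1)$.

**Relaxation of delayed controls in the literature.** The search for an exact, or *proper*, relaxation of nonadditively coupled delayed controls goes back to Warga. His weak relaxation corresponds essentially to the smallest window. Rosenblueth and Vinter [10] showed that it can fail, and gave a proper relaxation for commensurate delays. Warga and Zhu [17] and Rosenblueth, Warga and Zhu [11] characterized the closure of the ordinary controls for arbitrary delays. To our knowledge, the descriptions available for incommensurate delays involve infinitely many conditions and come without error estimates. Diophantine approximation of delays also appears in the proof of the maximum principle in [3].

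**Related work in error estimation.** The first-order estimate of [12] has been extended to evolution equations [6], and tight constants were found in [7]. Sandberg [13] proved first order for Lipschitz differential inclusions. These results do not cover coupled delays.

**Origin of the methods.** We use several known ideas. These are Rokhlin towers for circle rotations, dyadic constructions of random processes as in [9], the random assignment of Kleinberg and Tardos [8], and iterated rounding in the manner of Beck and Fiala [1]. The threshold between $r=2$ and $r=3$ parallels the difference between one and two dimensions in the extension problem for translation-invariant measures [5, 16], where tilings also cause undecidability. The bounded horizon removes one dimension.

**Outline of the paper.** Section 2 reduces state errors to integrated control errors. Section 3 contains the window and the rounding algorithm for $r\le2$. Section 4 treats $r\ge3$. Section 5 draws the consequences for problem (1). Section 6 gives the examples that prove the lower bounds and the negative results, and Section 7 concludes.

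## 2 Approximating differential states

Throughout, $\|\cdot\|$ is the maximum norm. Positive constants $c,C$ may depend on the data of (1), but not on the controls or the grid. For functions $\alpha,\alpha'$ with values in the probability vectors on $\Xi$, put

$$d(\alpha,\alpha')=\max_{0\le t\le t_f}\Big\|\int_0^t\alpha(s)-\alpha'(s)\,ds\Big\|.$$

The next lemma is the Lipschitz version of [12, Theorem 2].

**Lemma 1** *The solutions $x,y$ of (2) for $\alpha,\alpha'$ satisfy $\max_t\|x(t)-y(t)\|\le C\,d(\alpha,\alpha')$.*

*Proof.* By linear growth all trajectories stay in a fixed ball, on which $f$ is bounded and Lipschitz. Hence the functions $g_\xi(t)=f(t,x(t),\xi)$ are uniformly bounded and uniformly Lipschitz. We have

$$x(t)-y(t)=\sum_\xi\int_0^t g_\xi\,(\alpha_\xi-\alpha'_\xi)\,ds+\sum_\xi\int_0^t\big(f(s,x,\xi)-f(s,y,\xi)\big)\alpha'_\xi\,ds .$$

Integration by parts bounds the first sum by $Cd(\alpha,\alpha')$. Gronwall's lemma gives the claim. ■

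**Lemma 2** *Let $v$ be a step function with $N$ switches, and let $G$ have cells of length at most $\Delta t$. Then some integer control $v_G$ on $G$ satisfies $d(\omega_v,\omega_{v_G})\le(k+1)N\Delta t$.*

*Proof.* Make $v$ constant on each cell that has a switch in its interior. This changes $v$ on a set of measure at most $N\Delta t$. The pattern changes only on $k+1$ translates of that set. ■

## 3 Approximating the integral over the controls by bisection rounding

Suppose that a chain of random variables is to be realized by step functions on an interval. Constructing them one after another may add jumps at each step, so the number of jumps can grow linearly along the chain. Bisection reduces this to logarithmic growth.

**Lemma 3 (Bisection rounding)** *Let $Z_0,\dots,Z_H$, $H\ge1$, be random variables with values in a set of $W$ elements. There are step functions $z_0,\dots,z_H$ on $[0,1)$, each with at most $W^2+W^3\lceil\log_2H\rceil$ jumps, such that $(z_i,z_{i+1})$ has under Lebesgue measure the law of $(Z_i,Z_{i+1})$ for every $i<H$.*

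*Proof.* Cut $[0,1)$ into at most $W^2$ intervals to realize the law of $(Z_0,Z_H)$.

Suppose that $(z_i,z_l)$ has the law of $(Z_i,Z_l)$, that $l-i\ge2$, and that both functions jump only on a finite set $D$. Let $j=\lfloor(i+l)/2\rfloor$. For each pair of values $(a,b)$, the set $\{z_i=a,\ z_l=b\}$ is a finite union of intervals. Traverse it from left to right. Give $z_j$ its possible values $s$ in turn, each on a portion of measure

$$\mathbb P(Z_i=a,\ Z_j=s,\ Z_l=b).$$

This exhausts the set and needs at most $W-1$ new cut points.

The triple $(z_i,z_j,z_l)$ now has the correct law. Its jumps lie in $D$ and at most $W^3$ further points. Continue separately with the pairs $(i,j)$ and $(j,l)$. The recursion has depth at most $\lceil\log_2H\rceil$ and ends with the adjacent pairs. ■

For a Markov chain, the laws of the triples follow from the products of the transition matrices over the bisection intervals. For fixed $W$ the construction then takes $O(H\log(2H))$ arithmetic operations.

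Now let $r\le2$. Choose $0<\sigma_2<\sigma_1\le t_f$ with irrational ratio $\rho=\sigma_2/\sigma_1$, such that every delay is an integer combination of $\sigma_1$ and $\sigma_2$. For $r=2$ we number the delays so that $\tau_2<\tau_1$, and divide both by a suitable large integer. For $r=1$ we take a small common divisor $\sigma_1$ of the delays and $\rho=(\sqrt5-1)/2$.

In the rest of this section the unit of time is $\sigma_1$. Then $t_f\ge1$ and $\tau_j=a_j+b_j\rho$ with integers $a_j,b_j$. Fix integers $A>\max(t_f,\bar\tau)$ and $B\ge\max(1,|b_1|,\dots,|b_k|)$. Our window is

$$S=\{a+b\rho:\ a,b\in\mathbb Z,\ |b|\le B,\ |a+b\rho|\le2A\}.\tag{4}$$

Let $p_n/q_n$ be the continued fraction convergents of $\rho$, and $\delta_n=|q_n\rho-p_n|$. We use two classical facts [4, 14].

- The $\delta_n$ decrease, and $\delta_n<1/q_{n+1}$.
- Let $U_n\subset\mathbb R/\mathbb Z$ be the arc of length $\delta_n$ between $0$ and $q_n\rho$. Up to endpoints, the circle is partitioned by the arcs

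$$U_{n-1}+i\rho\quad(0\le i<q_n),\qquad U_n+i\rho\quad(0\le i<q_{n-1}).\tag{5}$$

We call the two families *towers* and their members *levels*. Since $0$ is an endpoint, each level is a subinterval of $[0,1)$.

**Theorem 4** *Let $r\le2$, let $S$ be given by (4), and let $q=q_n$ with $n\ge3$. For every $S$-relaxed control $\beta$, with marginal $\alpha$, there is an integer control $v$ with at most $Cq\log q$ switches and*

$$d(\alpha,\omega_v)\le C/q .$$

*For fixed data it can be computed in $O(q\log q)$ arithmetic operations from the averages of $\beta$ over the levels (5).*

*Proof.* We first fold the time axis. For $\theta\in[0,1)$, the *column* of $\theta$ consists of the points $\theta+a$ with integers $-A\le a<A$. A control on $[-A,A)\supset I$ is therefore the same as a function $V:[0,1)\to\Sigma=\Omega^{2A}$.

Let $X(\theta)$ be the union of the columns of the fractional parts $\{\theta+b\rho\}$, $|b|\le B$. These columns are disjoint because $\rho$ is irrational. For every $t\in[0,t_f]$ with $\{t\}=\theta$ we have

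$$\{t-\tau_0,\dots,t-\tau_k\}\subset X(\theta)\subset t+S .$$

Let $P(\theta)$ be the marginal of $\beta(\theta)$ on $X(\theta)$. It is a law on $\Sigma^{2B+1}$, with entries indexed by $-B,\dots,B$. Condition (3), for $\gamma=\rho$, $\gamma=\rho-1$ and integer $\gamma$, gives the following almost everywhere.

(i) The last $2B$ entries under $P(\theta)$ have the law of the first $2B$ entries under $P(\{\theta+\rho\})$.

(ii) $\alpha(t)$ is the marginal of $P(\{t\})$ at the points $t-\tau_j$.

Next we round on each tower. Write its levels as $[l_i,l_i+\delta)$, $i=0,\dots,H$, where $1\le H<q$ and $\delta<1/q$. Let $P_i$ be the average of $P$ over level $i$. Rotation by $\rho$ translates level $i$ onto level $i+1$, so (i) holds for $P_i$ and $P_{i+1}$.

Define a Markov chain as follows. Draw $Z_0$ from $P_0$. Draw $Z_{i+1}$ from $P_{i+1}$, conditioned on its first $2B$ entries being the last $2B$ entries of $Z_i$. By induction $Z_i$ has law $P_i$. Apply Lemma 3, and let $V(l_i+\delta y)$ be the central entry of $z_i(y)$.

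There are at most $2q$ levels in the two towers, each with $O(\log q)$ jumps. Unfolding $V$ gives a control $v$ with at most $Cq\log q$ switches. The operation count follows from the observation after Lemma 3.

It remains to estimate the error. Consecutive functions $z_i,z_{i+1}$ agree almost everywhere in their overlapping entries, because $Z_i,Z_{i+1}$ do. Call level $i$ *inner* if $B\le i\le H-B$. For almost every point $\theta=l_i+\delta y$ of an inner level,

$$\big(V(\{\theta+b\rho\})\big)_{|b|\le B}=z_i(y).$$

Let $K\subset[0,t_f]$ be an integer translate of this level. As $t$ runs through $K$, the point $t-\tau_j$ runs through an integer translate of level $i-b_j$. Hence one fixed coordinate projection $\Sigma^{2B+1}\to\Xi$ reads off the pattern throughout $K$. Since $z_i$ has law $P_i$, property (ii) gives

$$\int_K\omega_v\,dt=\int_K\alpha\,dt .$$

At most $4B$ levels are not inner, and their translates in $[0,A)$ have total length at most $4AB/q$. Every interval $[0,t]$ consists of complete translates of levels and at most one incomplete translate. Therefore $d(\alpha,\omega_v)\le(4AB+1)/q$. ■

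**Remark 5** The window (4) also gives a proper relaxation for a compact metric control set $\Omega$, as considered in [10], with $\beta(t)$ a probability measure on $\Omega^S$. Indeed, (3) defines a weak-$*$ compact set that contains the ordinary controls. Conversely, a measurable projection of $\Omega$ onto a finite $\varepsilon$-net, applied to each coordinate, preserves (3). Theorem 4 and $\varepsilon\to0$ then show that every associated $\alpha$ is a weak-$*$ limit of ordinary patterns.

## 4 Extension to three and more independent delays

Let $r\ge3$. Dividing $\tau$ by a suitable integer, we obtain $\sigma\in\mathbb R^r$ with $\tau_j=b^j\cdot\sigma$ and $b^j\in\mathbb Z^r$ for all $j$. For an integer $L\ge2$ put

$$\eta=\eta(L)=\min\{|m\cdot\sigma|:\ m\in\mathbb Z^r,\ 0<\|m\|\le2L\}.$$

The $(2L+1)^r$ numbers $m\cdot\sigma$ with $\|m\|\le L$ lie in an interval of length $CL$. Hence

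$$\eta\le CL^{1-r}\le CL^{-2}.\tag{6}$$

The following lemma replaces the towers (5).

**Lemma 6** *There are step functions $\psi:I\to\mathbb R$ and $m:I\to\mathbb Z^r$ with at most $C/\eta$ pieces and $0\le t-\psi(t)<\eta$, such that*

$$\psi(t-\tau_j)=\psi(t)-\tau_j,\qquad m(t-\tau_j)=m(t)-b^j\qquad(j=0,\dots,k)\tag{7}$$

*for all $t\in[0,t_f]$ outside a set of measure at most $C/L$.*

*Proof.* Let $Q=\{m\in\mathbb Z^r:\|m\|\le L\}$. The intervals $m\cdot\sigma+[0,\eta)$, $m\in Q$, are disjoint. Call their union $K$.

Draw $s_1,s_2,\dots$ independently and uniformly from a bounded interval that contains a neighbourhood of the closure of $I-K$. Almost surely, finitely many of the sets $s_i+K$ cover $I$. For $t\in I$ take the first one containing $t$, and write $t=s_i+m\cdot\sigma+y$ with $m\in Q$ and $0\le y<\eta$. Put $m(t)=m$ and $\psi(t)=t-y$.

For a finite set $F\subset I$, the first $s_i$ for which $s_i+K$ meets $F$ is uniformly distributed on $F-K$. We use this twice.

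First take $F=\{t-\tau_0,\dots,t-\tau_k\}$. Put $Q'=\bigcap_j(Q+b^j)$ and $Q''=\bigcup_j(Q+b^j)$. The set $F-K$ has measure at most $\#Q''\,\eta$. Moreover, (7) holds if $t-s_i\in m\cdot\sigma+[0,\eta)$ for some $m\in Q'$. So (7) fails with probability at most $1-\#Q'/\#Q''\le C/L$.

Next take $F=\{t,t+\delta\}$ with $0<\delta<\eta$. Both points fall into the same one of the intervals forming $s_i+K$ with probability at least $(\eta-\delta)/(\eta+\delta)\ge1-2\delta/\eta$. Sum over a partition of $I$ and let $\delta\to0$. By Fatou's lemma the expected number of jumps of $(\psi,m)$ is at most $2(t_f+\bar\tau)/\eta$.

By Markov's inequality some outcome satisfies both required bounds. ■

**Theorem 7** *Let $r\ge3$ and $L\ge2$, and let $v$ be an integer control.*

*(a) Some integer control $v'$ with at most $CL/\eta$ switches satisfies $d(\omega_v,\omega_{v'})\le C(\log L)/L$.*

*(b) If the system is linear, some integer control with at most $C/\eta$ switches reaches the terminal state of $v$ up to an error $C/L$.*

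*Proof.* Put $y(t)=t-\psi(t)$. For a step function $Y:[0,\eta)\to[0,1/L)$ define

$$v_Y(t)=v\big(\psi(t)+Y(y(t))\big),\qquad\zeta_Y(t)=\xi_v\big(\psi(t)+Y(y(t))\big).$$

If $Y$ has $M$ pieces, then $v_Y$ has at most $CM/\eta$ switches. Where (7) holds we have $y(t-\tau_j)=y(t)$. Thus the pattern of $v_Y$ equals $\zeta_Y$ outside a set of measure $C/L$.

Averaging the indicator vector of $\zeta_Y$ over constant functions $Y\equiv s$ gives

$$\bar\alpha(t)=L\int_0^{1/L}\omega_v(\psi(t)+s)\,ds .$$

This differs pointwise by at most $L\eta$ from the moving average $L\int_0^{1/L}\omega_v(t+s)\,ds$. The latter has $d$-distance at most $1/L$ from $\omega_v$. By (6),

$$d(\bar\alpha,\omega_v)\le C/L.\tag{8}$$

(a) The distribution of $y$ has no atoms. So we can cut $[0,\eta)$ into $L$ intervals whose preimages $F_1,\dots,F_L\subset[0,t_f]$ have measure $t_f/L$ each. Given probability laws $\pi_1,\dots,\pi_L$ on $[0,1/L)$, consider the function

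$$\alpha(t)=\int\omega_v(\psi(t)+s)\,d\pi_i(s),\qquad t\in F_i .$$

Uniform laws give $\bar\alpha$. Since $\psi$ has finitely many values, only finitely many functions $\omega_v(\psi(\cdot)+s)$ occur. We may therefore start from finitely supported laws that give $\bar\alpha$.

Call $i$ *fractional* if $\pi_i$ is not a point mass. Suppose there are $n\ge4\#\Xi$ fractional indices, and let $M=\lfloor n/(2\#\Xi)\rfloor$. Choose times $t_1<\dots<t_M=t_f$ that divide the union of the fractional $F_i$ into $M$ parts of equal measure.

The choices of the fractional laws, on their current supports, that preserve all integrals $\int_0^{t_l}\alpha\,dt$ form a polytope. It is defined by nonnegativity, $n$ normalizations and at most $n/2$ further equations. A vertex has at most $3n/2$ positive coordinates, and hence at most $n/2$ fractional indices. Moving to a vertex changes $\alpha$ in the distance $d$ by at most $nt_f/(LM)\le C/L$.

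After at most $\log_2L$ such steps, fewer than $4\#\Xi$ fractional indices remain. Replace their laws by arbitrary point masses, at a further cost $C/L$. The point masses define a function $Y$ with $L$ pieces. Together with (8), this proves (a) for $v'=v_Y$.

(b) By variation of constants, the terminal state is a constant plus $\int_0^{t_f}\kappa(t,\xi_v(t))\,dt$ for a bounded function $\kappa$. Put

$$\Psi(Y)=\int_0^{t_f}\kappa(t,\zeta_Y(t))\,dt .$$

By (8) and Lemma 1, it suffices to find $Y$ with boundedly many pieces such that $\Psi(Y)$ equals the average of $\Psi(s)$ over the constants $s$. By Carathéodory's theorem this average is a convex combination of $n_x+1$ values $\Psi(s)$.

We use the theorem of Stromquist and Woodall [15]: given $p$ finite atomless measures on an interval and $\lambda\in[0,1]$, some union of at most $p$ intervals carries the fraction $\lambda$ of each measure. For given $Y$ and $s$, apply it to the positive and negative parts of the components of the vector measure

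$$U\mapsto\int_{\{t\in[0,t_f]:\,y(t)\in U\}}\kappa(t,\zeta_s(t))-\kappa(t,\zeta_Y(t))\,dt .$$

Replace $Y$ by $s$ on the resulting set. This adds at most $4n_x$ jumps and gives the value $(1-\lambda)\Psi(Y)+\lambda\Psi(s)$. After $n_x$ such steps we reach the required convex combination. ■

## 5 Connection to the optimization problem

**Corollary 8** *For $r\le2$ the window (4) is exact. The $S$-relaxed problem has a minimizer, and its value is the infimum of (1).*

*Proof.* The set of $S$-relaxed controls is weak-$*$ compact. Weak-$*$ convergence implies convergence of the marginals $\alpha$ in $d$. By Lemma 1 the set $\mathcal R_S$ is compact, so it contains $\mathcal R$. Theorem 4 and Lemma 1, with $n\to\infty$, give the reverse inclusion. ■

For $r\ge2$ the error on a grid is governed by the function

$$E(h)=\max_{m\in\mathbb Z^r\setminus\{0\}}\Big(|m|+\frac{|m\cdot\tau|}{h}\Big)^{-1}.\tag{9}$$

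Clearly $E(h)\le E(\lambda h)\le\lambda E(h)$ for $\lambda\ge1$. By rational independence, $E(h)\to0$ as $h\to0$.

**Lemma 9** *The function $E$ has order $1/\mu$.*

*Proof.* If $w>\mu-1$, then $|m\cdot\tau|\ge c_w|m|^{-w}$ for all $m\ne0$. Distinguishing whether or not $|m|\ge h^{-1/(1+w)}$ gives $E(h)\le C_wh^{1/(1+w)}$.

If $0<w<\mu-1$, then infinitely many $m$ satisfy $|m\cdot\tau|<|m|^{-w}$. For $h=|m|^{-1-w}$ we obtain $E(h)\ge\frac12h^{1/(1+w)}$. ■

**Corollary 10** *The following estimates hold for small $\Delta t$.*

*(a) If $r=2$, then $e(\Delta t)\le C\,E\big(\Delta t\log(1/\Delta t)\big)$.*

*(b) If $r\ge3$ and the system is linear, then $e(\Delta t)\le C\,E(\Delta t)$.*

*(c) If $r\ge3$, then $e(\Delta t)=O(\Delta t^p)$ for every $p<1/(\mu+1)$.*

*The same bounds hold for the difference between the minimum of (1) on the grid and the infimum of (1).*

*Proof.* (a) Theorem 4 and Lemmas 1 and 2 give

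$$e(\Delta t)\le C\big(1/q_n+\Delta t\,q_n\log q_n\big)\qquad(n\ge3).\tag{10}$$

Put $h=\Delta t\log(1/\Delta t)$, and choose $n$ with $q_n\le h^{-1/2}<q_{n+1}$. The vector $m=(-p_n,q_n)$ in (9) shows that

$$E(h)\ge c\min(1/q_n,\ hq_{n+1}).$$

If the minimum is $1/q_n$, use (10) for $n$, noting that $hq_n\le1/q_n$. Otherwise $q_{n+1}\le1/h\le1/\Delta t$. In that case use (10) for $n+1$, noting that $1/q_{n+1}\le hq_{n+1}$.

(b) Put $R=1/E(\Delta t)$ and $L=\lfloor R/(4r)\rfloor$. Every $m\ne0$ with $\|m\|\le2L$ has $|m|\le R/2$, and hence $|m\cdot\tau|\ge R\Delta t/2$ by (9). Thus $\eta\ge cR\Delta t$. Theorem 7(b) and Lemmas 1 and 2 give

$$e(\Delta t)\le C(1/L+\Delta t/\eta)\le C/R .$$

(c) We may assume $\mu<\infty$. For $w>\mu-1$ we have $\eta\ge c_wL^{-w}$. Theorem 7(a) and Lemmas 1 and 2 give

$$e(\Delta t)\le C_w\big((\log L)/L+\Delta t\,L^{1+w}\big).$$

Take $L=\lceil\Delta t^{-1/(2+w)}\rceil$ and $w$ close to $\mu-1$.

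The last assertion follows because $\Phi$ is locally Lipschitz. ■

In (a) and (c) the entire trajectory is approximated uniformly. Lipschitz state constraints satisfied by the given trajectory are therefore violated by at most a constant multiple of the stated bound.

## 6 Examples

Throughout this section $t_f\ge5\bar\tau$. Let $\Omega=(\mathbb Z/2\mathbb Z)^r$, with unit vectors $e_1,\dots,e_r$. Consider the scalar linear problem

$$\min\ x(t_f),\qquad\dot x(t)=\#\{j\in\{1,\dots,r\}:\ v(t)\ne v(t-\tau_j)+e_j\},\qquad x(0)=0.\tag{11}$$

**Theorem 11** *Let $r\ge2$. The infimum of (11) is zero. If $\Delta t\le\bar\tau$ and $\operatorname{dist}(\tau_1,\Delta t\,\mathbb Z)\ge\Delta t/4$, then every integer control on the equidistant grid $\Delta t\,\mathbb Z$ satisfies*

$$x(t_f)\ge\tfrac14\,\bar\tau\,E(\Delta t).$$

*Proof.* Let $\varepsilon>0$. By Kronecker's theorem there are $\lambda_1,\dots,\lambda_r\ge1$ such that $\lambda_i\tau$ is within $\varepsilon$ of $e_i/2$ modulo $\mathbb Z^r$. Put $v_i(t)=\lfloor2\lambda_it\rfloor\bmod2$. Then $\dot x(t)=0$ unless some $2\lambda_it$ is within $2\varepsilon$ of an integer. Hence $x(t_f)\le C\varepsilon$.

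Now let $v$ be a step function with $N$ switches in $[\bar\tau,3\bar\tau]$. Let $m\in\mathbb Z^r$ be primitive with $0<\gamma=m\cdot\tau\le\bar\tau$. We claim that

$$\bar\tau\le|m|\,x(t_f)+N\gamma.\tag{12}$$

Write $\gamma$ as a sum of $|m|$ steps $\pm\tau_j$. Order them by taking a negative step whenever the partial sum is nonnegative and such a step remains, and a positive step otherwise. All partial sums then lie in $[-\bar\tau,\bar\tau]$. Started at $t\in[\bar\tau,2\bar\tau]$, this path stays in $[0,t_f]$.

If $\dot x$ vanishes at the later endpoint of each step, then $v(t+\gamma)=v(t)+m$ modulo $2$. As $m$ has an odd entry, $v$ must switch in $[t,t+\gamma]$. The starting points with such a switch have measure at most $N\gamma$. For each single step, the starting points at which $\dot x$ does not vanish have measure at most $x(t_f)$. This proves (12).

Finally, let $v$ be a control on the grid, and let $s\in[\bar\tau,3\bar\tau]$ be one of its switches. On the open interval of radius $\Delta t/4$ around $s+\tau_1$, the function $v$ is constant. The function $v(\cdot-\tau_1)$ takes different values on the two halves of this interval. So $\dot x\ge1$ on at least one half. These intervals are disjoint and lie in $[0,t_f]$, which gives

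$$x(t_f)\ge N\Delta t/4.\tag{13}$$

Take a maximizer $m$ in (9) with $m\cdot\tau>0$. It is primitive, and comparison with the first unit vector shows that $m\cdot\tau\le\tau_1$. By (12) and (13),

$$\bar\tau\le x(t_f)\,\big(|m|+4\gamma/\Delta t\big)\le4x(t_f)/E(\Delta t).\qquad ■$$

**Corollary 12** *The worst-case order of $e(\Delta t)$ is $1/\mu$ for $r=2$, and also for linear systems with $r\ge3$. For general systems with $r\ge3$ it lies between $1/(\mu+1)$ and $1/\mu$. For $r=2$, the worst-case order in $1/N$ of approximation with $N$ freely placed switches is $1/(\mu-1)$.*

*Proof.* For small $\Delta t$, the interval $[\Delta t/2,\Delta t]$ contains a grid size $\tau_1/(i+\frac12)$ with $i\in\mathbb N$. Theorem 11 then gives $e(\Delta t)\ge\bar\tau E(\Delta t)/8$ for problem (11). Combine this with Lemma 9 and Corollary 10.

Now let $r=2$ and $w>\mu-1$. From $c_wq_n^{-w}\le\delta_n<1/q_{n+1}$ we get $q_{n+1}\le C_wq_n^w$. Take the largest $n$ for which the switch bound of Theorem 4 is at most $N$. Then $q_{n+1}\ge cN/\log N$, so the error is $O\big((\log N/N)^{1/w}\big)$.

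If $0<w<\mu-1$, infinitely many primitive $m$ satisfy $0<\gamma=m\cdot\tau<|m|^{-w}$. For $N=\lfloor\bar\tau/(2\gamma)\rfloor$, inequality (12) gives $x(t_f)\ge\bar\tau/(2|m|)\ge c_wN^{-1/w}$. ■

**Remark 13** For $r=1$, estimate (10) holds with the Fibonacci numbers $q_n$, so the order is at least $1/2$. To see that this is sharp, minimize $x_2(t_f)$ subject to $v\in\{\pm1\}$, $x(0)=0$ and

$$\dot x_1=v(t),\qquad\dot x_2=|x_1|+\tfrac12|v(t)-v(t-\tau_1)| .$$

Square waves of period $\tau_1/i$, $i\to\infty$, show that the infimum is zero. With $N$ switches in $[\bar\tau,3\bar\tau]$, the integral of $|x_1|$ is at least $\bar\tau^2/(N+1)$. On the grids of Theorem 11 the second term contributes at least $N\Delta t/4$, as in (13). The sum is at least $\bar\tau\sqrt{\Delta t}-\Delta t/4$.

The last two examples show that Corollary 8 does not extend beyond $r=2$.

**Theorem 14** *Let $r\ge3$, and consider the minimization of $\int_0^{t_f}g(t,\xi_v(t))\,dt$.*

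*(a) For $\Omega=\{\pm1\}$ and every window $S$ there is a smooth $g\ge0$ for which the $S$-relaxed minimum is zero and the integer infimum is positive.*

*(b) For fixed delays and horizon, no algorithm decides from $\Omega$ and a time-independent $g:\Xi\to\{0,1\}$ whether the integer infimum is zero.*

*Proof.* Number the delays so that $\tau_3$ is the largest of $\tau_1,\tau_2,\tau_3$. For $m\in\mathbb Z^2$, let $p(m)\in[\tau_3,2\tau_3)$ be congruent to $m_1\tau_1+m_2\tau_2$ modulo $\tau_3$. Give the points $p(m)$ and $p(m)+\tau_3$ the *label* $m$. By rational independence all these points are distinct. With the unit vectors $e_1,e_2$ of $\mathbb Z^2$,

$$p(m)+\tau_j\text{ has label }m+e_j\qquad(j=1,2).\tag{14}$$

(a) Only finitely many integer combinations of $\tau_1,\tau_2,\tau_3$ belong to $S-S$. Choose an integer $n$ larger than the absolute values of all their coefficients. Let $Z$ be the set of points whose labels lie on the boundary of the square $[-n,n]^2$. Impose the following conditions on a function $v:Z\to\{\pm1\}$:

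- $v(p(m)+\tau_3)=v(p(m))$ for every boundary vertex $m$.
- $v(p(m)+\tau_j)=v(p(m))$ for every boundary edge $\{m,m+e_j\}$, with one exception. On the edge $\{(0,-n),(1,-n)\}$ the two values must be opposite.

By (14), following these conditions once around the square gives a contradiction.

Choose $0<\delta\le\tau_3$ smaller than all gaps in $Z$. The sets $Z+y$, $0<y<\delta$, are pairwise disjoint. Each condition $i$ compares $v(t_i)$ with some $v(t_i-\tau_j)$, so it is a condition on the pattern at a time $t_i$. Take a smooth function $\varphi\ge0$, supported in $(0,\delta)$, with integral one. Put

$$g(t,\xi)=\sum_i\varphi(t-t_i)\,\mathbf 1[\xi\text{ violates condition }i].$$

An integer control violates at least one translated condition on each $Z+y$. Its cost is therefore at least one.

We now construct an $S$-relaxed control of cost zero. Call two points of $Z+y$ *opposite* if their labels both have second coordinate $-n$, and their first coordinates lie on different sides of $1/2$.

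Consider the points of $Z+y$ in one set $t+S$. Their labels differ by less than $n$ in each coordinate. If first coordinates on both sides of $1/2$ occur, then all the labels lie on the top side of the square, or all lie on the bottom side. In every case the points split into two classes, one possibly empty, such that two points are opposite exactly when they belong to different classes.

Define $\beta(t)$ by giving the two classes opposite signs according to a fair coin. Use independent coins for different $y$, and give all remaining points of $t+S$ the value $+1$. The function $\beta$ is piecewise constant. Its marginal on a subset of $t+S$ is described by the same rule, which depends only on that subset. Hence (3) holds. Every condition is satisfied with probability one, so the cost is zero.

(b) Let $\Omega$ be a finite set of Wang tiles. Put $g=0$ if

- $v(t)=v(t-\tau_3)$,
- $v(t)$ fits to the right of $v(t-\tau_1)$, and
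- $v(t)$ fits above $v(t-\tau_2)$.

Put $g=1$ otherwise.

Suppose there is a tiling $T:\mathbb Z^2\to\Omega$. Apply Lemma 6 to these three delays alone, with $\sigma=(\tau_1,\tau_2,\tau_3)$. By (7), the control $v(t)=T(m_1(t),m_2(t))$ has cost at most $C/L$. So the infimum is zero.

If there is no tiling, then by compactness some finite square $Q\subset\mathbb Z^2$ cannot be tiled. For every $v$ and every $y\in[0,\tau_3)$, the assignment $m\mapsto v(p(m)+y)$ has a mismatch in $Q$. By (14), the integrand equals one at some time $p(m)+\tau_j+y$ with $m\in Q$ and $j\in\{1,2,3\}$. Integration over $y$ shows that the cost is at least $\tau_3/(3\#Q)$.

Thus the infimum is zero exactly when $\Omega$ tiles the plane. This property is undecidable by Berger's theorem [2]. ■

## 7 Conclusions

With coupled delays, both parts of the relax-and-round approach depend on the arithmetic of the delays.

First, on horizons $t_f\ge5\bar\tau$, an exact finite window exists for all finite control sets if and only if the delays span a rational space of dimension at most two. The number of convexified controls is independent of the accuracy, but exponential in the size of the window.

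Second, the linear order of the undelayed theory is replaced by $1/\mu$ for $r=2$. In that case the upper and lower bounds differ by at most a logarithmic factor at every small grid size. For almost every pair of delays, bisection rounding with free switching times recovers order one.

Third, the order $1/\mu$ persists for linear systems with any larger number of independent delays. For nonlinear systems with $r\ge3$ we have only located the order between $1/(\mu+1)$ and $1/\mu$. Its exact value remains open.
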